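# Split Critics: Optimal Division of a Value among Capacity-Limited Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning acts on the difference between a reward value and a cost value. UniQ exhibits a capacity-limited class in which one critic fitted to this difference beats two critics fitted to its components. We ask how the value should be divided among critics when any division is allowed. For Gaussian values with proportional covariances, and for every nonlinear learner that commutes with rescaling, the single critic wins exactly when reward and cost are positively correlated. It always loses to a different pair of critics, which removes at least a quarter of its nonlinear error. For every $m$, dividing the target without knowledge of the model class has the same optimal worst-case guarantee as training $m$ critics jointly to global optimality. The fraction of nonlinear error that remains is $3/4$ for two critics and $(4/\pi^2+o(1))\log^2 m/m$ for $m$ critics. Attaining this rate requires some critics to learn targets that are negatively correlated with the value. An explicit algorithm attains it for every utility with independent symmetric signs.

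## 1 Introduction

Safe reinforcement learning usually trains one critic for reward and another for cost, then subtracts their predictions. UniQ (Anonymous, 2027) trains a single flow critic on the combined value. Its Theorem 2 supports this choice with a rank-limited example in which a large shared component exhausts both separate critics. The authors note that the example does not order the two designs in general.

Both designs write the combined value as a sum of pieces, fit each piece, and add the fits. Policy evaluation is linear in the utility, so any pieces with the correct sum could be used. They need not have a meaning such as reward or cost. *Which pieces are best, and how much error can they remove?*

We answer this question for random values and arbitrary model classes. The error of one critic has a part that is linear in the target and a nonlinear remainder. Splitting leaves the first part unchanged and can make the remainders cancel.

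Our contributions are:

- **An ordering valid for every learner.** With proportional Gaussian covariances, the sign of the reward–cost correlation decides between direct and separate fitting (Theorem 1).
- **An exact minimax identity.** For each $m$, independently trained critics with suitably split targets have the worst-case guarantee of the best possible sum of $m$ models (Theorem 2).
- **Sharp constants and explicit splits.** We determine this guarantee exactly for $m=2$ and with its leading constant as $m\to\infty$ (Theorem 3). Random sign flips attain the same rate without a Gaussian assumption (Theorem 4).

**Related Work.** UniQ's existence theorem is the closest result. Reward decomposition has been used to exploit task structure (van Seijen et al., 2017), and target randomization to build ensembles (Breiman, 2000). Our splits use no task structure, and their optimality holds against all methods that add $m$ models. The upper bound builds on an idea from proofs of Pisier's inequality (Bourgain & Milman, 1987; Iyer et al., 2020). Appendix A gives the comparisons and credits the tools.

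## 2 Problem Setup and Motivation

**Combined values.** Fix a policy $\pi$, a safety rule, and a finite set of context–action pairs with a full-support distribution $\mu$. The rule defines a utility $g=\alpha_r r-\alpha_c c$, whose value is

$$Q=(I-\gamma P^\pi)^{-1}g=Q_r-Q_c .$$

Here $P^\pi$ is the transition matrix under $\pi$, and $Q_r,Q_c$ are the values of the two weighted signals. Values are vectors in the Euclidean space $\mathcal H=L_2(\mu)$.

**Learners and classes.** A *learner* is a Borel map $L:\mathcal H\to\mathcal H$, bounded on the unit sphere, with

$$L(tq)=tL(q)\qquad\text{for all }t\in\mathbb R. \tag{1}$$

Its residual is $R(q)=q-L(q)$. A *class* is a nonempty closed set $\mathcal F\subseteq\mathcal H$ that contains all real multiples of its members. Every class has a nearest-point learner $L_{\mathcal F}$: select a nearest point measurably for one unit vector on each line, and extend by (1).

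The closure of any network family with a linear output layer is a class. Population flow matching in UniQ's rank-limited family is a nearest-point learner, by Equation (71) of that paper. Bootstrapping is also covered. If $q_0=0$ and $q_{j+1}=L_{\mathcal F}(g+\gamma P^\pi q_j)$, then each map $Q\mapsto q_j$ is a learner.

**Linear and nonlinear error.** Except in Theorem 4, we draw $Q\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is arbitrary and may be singular. Let $\Lambda$ be a linear map minimizing $\mathbb E\|R(Q)-\Lambda Q\|^2$, and define

$$B=\mathbb E\|\Lambda Q\|^2,\qquad N=\mathbb E\|R(Q)-\Lambda Q\|^2. \tag{2}$$

The two designs compared by UniQ have errors

$$\mathcal E_{\rm dir}=\mathbb E\|R(Q)\|^2=B+N,\qquad \mathcal E_{\rm sep}=\mathbb E\|R(Q_r)-R(Q_c)\|^2 .$$

For a linear learner, $N=0$ and all divisions of $Q$ give the same prediction. We therefore measure a division by the fraction of $N$ that it leaves.

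## 3 Split Critics

### 3.1 Blind Splits

An *$m$-split* is a tuple $x=(x_1,\dots,x_m)$ of vectors in $\mathbb R^m$ whose sum is the first basis vector $e_1$. Let $G_1=Q$, and let $G_2,\dots,G_m$ be independent copies. The pieces and the prediction are

$$X_i=\sum_{j=1}^m x_{ij}G_j,\qquad \widehat Q=\sum_{i=1}^m L(X_i). \tag{3}$$

The pieces sum to $Q$ for every outcome. A *design* $\nu$ is a finitely supported distribution over $m$-splits, sampled independently of the $G_j$. A design is blind: it does not depend on the learner, and no critic sees another's output.

### 3.2 Two Worst-Case Factors

Let $\kappa(\nu)$ be the least constant such that

$$\mathbb E\|Q-\widehat Q\|^2\le B+\kappa(\nu)N \tag{4}$$

for every dimension, covariance, and learner. Set $\kappa_m=\inf_\nu\kappa(\nu)$. Direct fitting shows that $\kappa_m\le1$.

For comparison, let $\kappa_m^{\rm joint}$ be the least constant such that

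$$\mathbb E\inf_{f_1,\dots,f_m\in\mathcal F}\Big\|Q-\sum_{i=1}^m f_i\Big\|^2\le B+\kappa_m^{\rm joint}N \tag{5}$$

for every dimension, covariance, and class, where $B,N$ belong to a nearest-point learner. The infimum uses full knowledge of the target and class. It is a lower bound on the error of boosting, joint gradient training, and every other way of adding $m$ members of $\mathcal F$.

## 4 Main Results

We first order the two existing designs (Theorem 1), then compare blind splitting with joint training (Theorem 2), and finally evaluate the optimal factor (Theorem 3). The statements concern expected evaluation error for a policy and rule fixed before the values are drawn. Appendices B–D contain the proofs. Logarithms are natural.

### 4.1 Correlation Decides between Direct and Separate Fitting

Suppose $(Q_r,Q_c)$ is centered and jointly Gaussian, with

$$\operatorname{Cov}(Q_r)=\sigma_r^2\Sigma,\quad \operatorname{Cov}(Q_c)=\sigma_c^2\Sigma,\quad \operatorname{Cov}(Q_r,Q_c)=\rho\sigma_r\sigma_c\Sigma, \tag{6}$$

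where $\sigma_r,\sigma_c>0$ and $|\rho|<1$. Normalize so that $\operatorname{Cov}(Q)=\Sigma$. For example, (6) holds under a constant multiplier if the reward–cost pairs at different inputs are independent draws from one nondegenerate centered Gaussian law.

**Theorem 1 (Correlation law).** *Under (6), for every learner there is $\theta\in[1-\rho^2,1]$ such that*

$$\mathcal E_{\rm sep}-\mathcal E_{\rm dir}=2\sigma_r\sigma_c\,\rho\,\theta N. \tag{7}$$

*If $\Sigma$ is positive definite and $L=L_{\mathcal F}$, then $N=0$ exactly when $\mathcal F$ is a linear subspace.*

Whenever $N>0$, direct fitting wins for $\rho>0$ and loses for $\rho<0$. Architecture and capacity affect only the size of the gap. A context-dependent rule can violate (6), and some such assumption is needed for an ordering that ignores the learner.

**Proposition 1.** *Let $Q_r,Q_c$ be independent centered Gaussian vectors whose covariances are positive definite and not proportional. Then direct fitting is strictly better for some learner and strictly worse for another.*

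The remaining theorems use only the law of $Q$ and do not require (6).

### 4.2 Blind Splitting Matches Joint Training

**Theorem 2 (Minimax identity).** *For every $m\ge1$, $\kappa_m=\kappa_m^{\rm joint}$. The worst case in (5) is approached by finite unions of lines for which $B/N\to0$.*

Joint training can be much better for a particular class. In the worst case it gains nothing from knowing the class or coordinating the critics. The proof turns a dual certificate for the design problem into a class in which every sum of $m$ models incurs the certified error. Since $B/N\to0$ for these classes, the lower bound would survive any larger constant in front of $B$.

### 4.3 The Optimal Factor

**Theorem 3 (Sharp constants).** *We have $\kappa_2=3/4$, attained by two pieces with equal variances and correlation $1/2$. There is an absolute constant $C$ such that, for all sufficiently large $m$,*

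$$\frac{4}{\pi^2}\,\frac{(\log m-3\log\log m-2)^2}{m}\ \le\ \kappa_m\ \le\ \frac4{\pi^2}\,\frac{\log^2m+C}{m}. \tag{8}$$

Averaging $m$ uncorrelated errors would give $1/m$, and Theorems 2 and 3 rule out this rate even for joint training. The pieces must share a signal to sum to the target, which correlates their errors. Cancelling these correlations requires pieces of total length about $(2/\pi)\log m$.

Two natural restrictions lose the optimal rate.

**Proposition 2 (Restricted splits).**

*(a) If every split in a design lies in a plane, then $\kappa(\nu)\ge3/4$, regardless of $m$.*

*(b) Among designs with $\langle x_i,e_1\rangle\ge0$ for all $i$, the optimal factor is $m^{-2/3}+O(1/m)$.*

Under (6), part (a) covers all splits into fixed linear combinations of $Q_r$ and $Q_c$. Further gains need an additional signal or injected noise. Part (b) covers averages of fits to noisy copies of $Q$ whose noises sum to zero. To beat $m^{-2/3}$, some critic must learn a target negatively correlated with the value.

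## 5 Explicit Algorithms

**Two critics.** Under (6), Gram–Schmidt orthogonalization gives a linear combination $\widetilde Q$ of $Q_r,Q_c$ that is an independent copy of $Q$. When $\sigma_r=\sigma_c$, it is $\sqrt{(1-\rho)/(1+\rho)}\,(Q_r+Q_c)$. The optimal pieces are

$$X_\pm=\tfrac12\big(Q\pm\widetilde Q/\sqrt3\big). \tag{9}$$

Each is the value of a fixed combination of reward and cost, so no noise is needed.

**Many critics.** Algorithm 1 trains each critic on a rescaled copy of the utility with some signs flipped. It requires no covariance. For $\tau>0$, define a random variable $A\in(-1,1)$ by

$$A=(-1)^J\tanh\frac{(2J+1)\pi}{2\tau},\qquad \Pr(J=j)=\frac{8}{\pi^2(2j+1)^2},\quad j\ge0. \tag{10}$$

> **Algorithm 1** Sign-split critics
>
> **Require:** Utility $g$ and a sufficiently large number $m$ of critics.
>
> 1. **Correlations.** Set $\tau=(2/\pi)\log m$. For $i<m$, let $\alpha_i$ be the quantile of $A$ at level $(i-\frac12)/(m-1)$. Choose $\alpha_m\in[-1,1]$ so that $S=\sum_i\alpha_i\in m+2\mathbb Z$.
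> 2. **Signs.** Independently for each input $(z,a)$, round $\alpha$ to $\zeta(z,a)\in\{\pm1\}^m$ by the procedure of Lemma 3, which preserves the sum $S$.
> 3. **Critics.** Train critic $i$ on $g_i(z,a)=\zeta_i(z,a)\,g(z,a)/S$.
> 4. **Prediction.** Return the sum of the $m$ critics.

Suppose $g$ has arbitrary fixed magnitudes and independent uniform signs $\xi_l$. Then $Q=\sum_l\xi_lb_l$ for fixed vectors $b_l$, and the algorithm's pieces are $X_i=S^{-1}\sum_l\zeta_i(l)\xi_lb_l$. Define $B^\pm,N^\pm$ as in (2), using the best approximation of $R(Q)$ that is linear in $\xi$.

**Theorem 4 (Symmetric signs suffice).** *For all $m$ above an absolute threshold, all vectors $b_l$, and every learner, Algorithm 1 satisfies*

$$\mathbb E\|Q-\widehat Q\|^2\le B^\pm+\frac4{\pi^2}\,\frac{\log^2m+C}{m}\,N^\pm .$$

*In this model, the analogue of (5) fails for every factor below $\kappa_m$.*

## 6 Example: The Rank-Limited Flow Critic

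We evaluate the bounds analytically in UniQ's class. Let $Q$ be an $n_1\times n_2$ matrix with independent standard Gaussian entries, let $\mu$ be uniform, and take a rank limit $1\le r_0<\min(n_1,n_2)$. Write $\epsilon\in(0,1)$ for the error of direct fitting. Appendix B.4 shows that

$$B=\epsilon^2,\qquad N=\epsilon(1-\epsilon). \tag{11}$$

With $\sigma_r=\sigma_c$ in (6), the results give:

| Design | Expected squared error |
|---|---|
| Separate critics, $\rho\ge0$ | at least $\epsilon+\rho(1+\rho)\epsilon(1-\epsilon)$ |
| One combined critic | $\epsilon$ |
| Separate critics, $\rho\le0$ | at most $\epsilon+\rho(1+\rho)\epsilon(1-\epsilon)$ |
| The pair (9) | at most $\epsilon-\frac14\epsilon(1-\epsilon)$ |
| Optimal splits, $m\to\infty$ | tends to $\epsilon^2$ |

Blind splitting thus squares the relative error in the limit. Joint training does better in this class, since it is exact once $mr_0\ge\min(n_1,n_2)$.

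## 7 Conclusion

Under proportional Gaussian covariances, the advantage of a combined critic over reward and cost critics is governed by one correlation. Choosing the pieces freely improves on the combined critic for every nonlinear learner and matches joint training in the worst case.

These guarantees average over centered symmetric values. They do not apply to each individual task or establish constraint satisfaction. The exact value of $\kappa_m$ remains open for $m\ge3$. The logarithmic rate also sets in slowly: its leading term still exceeds $m^{-2/3}$ at $m=10^5$. The pair (9) is therefore the natural candidate for experiments, which we have not run.

## References

Anonymous. UniQ: Unified conditional flows for offline safe reinforcement learning. Submission to *ICLR*, 2027.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

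R. P. Boas. *Entire Functions*. Academic Press, 1954.

J. Bourgain. On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant. *Mathematische Nachrichten*, 119, 1984.

J. Bourgain and V. D. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 88, 1987.

L. Breiman. Randomizing outputs to increase prediction accuracy. *Machine Learning*, 40, 2000.

G. Chistiakov and Y. Yanovich. Equal-information evaluation of credit assignment in modular financial reinforcement learning. arXiv:2610.14750, 2026.

J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85, 1998.

H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21, 1941.

S. Iyer, A. Rao, V. Reis, T. Rothvoss, and A. Yehudayoff. An elementary exposition of Pisier's inequality. arXiv:2009.10754, 2020.

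S. Liu, S. Panigrahi, and J. A. Soloff. Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423, 2024.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell and Y. Zhao. Polynomial bounds for decoupling, with applications. arXiv:1512.01603, 2015.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.

M. Sugiyama, T. Kanamori, T. Suzuki, M. C. du Plessis, S. Liu, and I. Takeuchi. Density-difference estimation. arXiv:1207.0099, 2012.

H. van Seijen, M. Fatemi, J. Romoff, R. Laroche, T. Barnes, and J. Tsang. Hybrid reward architecture for reinforcement learning. In *NeurIPS*, 2017.

## A Extended Related Work

### A.1 Direct and decomposed fitting

UniQ proves a tie for linear classes and a strict advantage for direct fitting near a specific family of matrix targets. Theorem 1 orders the designs for all classes under (6), and identifies when the advantage reverses. Sugiyama et al. (2012) advocate direct estimation of density differences. In reinforcement learning, van Seijen et al. (2017) choose reward components that depend on few features, and Chistiakov & Yanovich (2026) compare component and aggregate supervision empirically. We optimize the decomposition itself.

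### A.2 Ensembles and sparse approximation

Breiman (2000) averages fits to perturbed outputs. Liu et al. (2024) use Gaussian perturbations that sum to zero for cross-validation, a device also used in Proposition 2(b). Maurey's sampling argument gives squared error $O(1/m)$ for targets with a bounded $\ell_1$ representation (Pisier, 1981; Barron, 1993). Inequality (5) assumes no such representation and is expressed through the error of one model.

### A.3 Analytic tools

Theorem 1 is a short application of the Hermite expansion behind Gebelein's (1941) inequality. Bourgain & Milman (1987) approximate the linear part of a function by a signed mixture of noise operators. Iyer et al. (2020, Lemma 4) give an explicit mixture with mass at most $8\ell$ and error at most $8\ell2^{-\ell}$. O'Donnell & Zhao (2015) use related combinations for decoupling.

Sampling from such a mixture already suggests the order $\log^2m/m$, and Bourgain (1984) shows that the logarithm in Pisier's inequality is necessary. To our knowledge, the minimax identity, the lower bound for sums of models, and the sharp constants are new. The weights in (10) come from the classical interpolation formula for the derivative of a function of exponential type (Boas, 1954). Lemma 3 is pivotal sampling, also called dependent rounding (Deville & Tillé, 1998; Srinivasan, 2001).

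## B The Error of a Split

### B.1 An exact formula

We use the following standard identity (O'Donnell, 2014, Chapters 2 and 11). Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $sI$. For a square-integrable vector-valued function $h$,

$$\mathbb E\langle h(Z),h(Z')\rangle=\sum_{k\ge0}W_k(h)s^k, \tag{12}$$

where $W_k(h)$ is the mean square of its degree-$k$ Hermite component. The same identity holds with Walsh components for uniform sign vectors whose coordinate pairs are independent and have correlation $s$. In either case, even terms vanish when $h$ is odd, and

$$W_1(h)\le s^{-1}\,\mathbb E\langle h(Z),h(Z')\rangle\qquad(0<s<1). \tag{13}$$

Write $W_k$ for the weights of the odd function $h(Z)=R(\Sigma^{1/2}Z)$. This function ignores the component of $Z$ in $\ker\Sigma$, so its linear part is a linear function of $\Sigma^{1/2}Z$. Hence $B=W_1$ and $N=\sum_{k\ge3}W_k$.

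For odd $k$, put $\Phi_k(y)=y^{\otimes k}/\|y\|^{k-1}$ and $\Phi_k(0)=0$. For any tuple $x$ of Euclidean vectors, define

$$\Psi_k(x)=\Big\|\sum_i\Phi_k(x_i)\Big\|^2=\sum_{i,j}\|x_i\|\|x_j\|\cos^k\angle(x_i,x_j), \tag{14}$$

omitting zero vectors. The limit $\Psi_\infty(x)$ along odd $k$ exists. Thus $k\mapsto\Psi_k(x)$ is continuous on the one-point compactification $\mathcal K=\{3,5,\dots\}\cup\{\infty\}$.

**Lemma 1.** *Every design satisfies*

$$\mathbb E\|Q-\widehat Q\|^2=B+\sum_{k=3,5,\dots}W_k\,\mathbb E_\nu\Psi_k,\qquad \kappa(\nu)=\max_{k\in\mathcal K}\mathbb E_\nu\Psi_k. \tag{15}$$

*Proof.* The pieces sum to $Q$, so $Q-\widehat Q=\sum_iR(X_i)$. For a fixed split, (1) and (12) give

$$\mathbb E\langle R(X_i),R(X_j)\rangle=\|x_i\|\|x_j\|\sum_kW_k\cos^k\angle(x_i,x_j).$$

Sum over $i,j$ and use $\Psi_1=1$. This proves the error formula and the upper bound on $\kappa(\nu)$.

For the lower bound, fix a finite odd $k\ge3$. Take $\mathcal H=\mathbb R^d\oplus(\mathbb R^d)^{\otimes k}$, the residual $R(y,z)=(0,\Phi_k(y))$, and $Q=(G,0)$ with $G\sim\mathcal N(0,I/d)$. Then $B+N=1$.

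Let $G'$ be an $s$-correlated copy of $G$. As $d\to\infty$, both norms tend to $1$ and $\langle G,G'\rangle\to s$ in probability. The products $\|G\|\|G'\|$ are bounded in $L_2$, so $\mathbb E\langle\Phi_k(G),\Phi_k(G')\rangle\to s^k$. The error of the design therefore tends to $\mathbb E_\nu\Psi_k$. By (13), $\limsup B\le s^{k-1}$ for every $s\in(0,1)$, so $B\to0$. Hence $\kappa(\nu)\ge\mathbb E_\nu\Psi_k$. Continuity covers $k=\infty$. ∎

### B.2 Proof of Theorem 1

Equations (1) and (12) give

$$\mathcal E_{\rm sep}=(\sigma_r^2+\sigma_c^2)\sum_kW_k-2\sigma_r\sigma_c\sum_kW_k\rho^k .$$

The normalization is $\sigma_r^2+\sigma_c^2-2\rho\sigma_r\sigma_c=1$. Subtracting $\mathcal E_{\rm dir}=\sum_kW_k$ yields

$$\mathcal E_{\rm sep}-\mathcal E_{\rm dir}=2\sigma_r\sigma_c\,\rho\sum_{k=3,5,\dots}W_k(1-\rho^{k-1}).$$

Each factor $1-\rho^{k-1}$ lies in $[1-\rho^2,1]$, which proves (7).

Projection onto a subspace is linear, so it has $N=0$. Conversely, suppose $N=0$ and $\Sigma$ is positive definite. Then $L_{\mathcal F}$ agrees almost everywhere with a linear map $T$. The relations $Tq\in\mathcal F$ and $\|q-Tq\|=\operatorname{dist}(q,\mathcal F)$ hold on a dense set, and hence everywhere. The first gives $\operatorname{range}T\subseteq\mathcal F$. The second gives $Tq=q$ on $\mathcal F$. Thus $\mathcal F=\operatorname{range}T$. ∎

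### B.3 Proof of Proposition 1

Diagonalize the two covariance forms simultaneously. Since they are not proportional, there are linear functionals $u,v$, uncorrelated under both laws, with variances $a,b$ under $Q_r$ and $a',b'$ under $Q_c$, where $ab'\ne a'b$. Put $h(q)=|u(q)v(q)|$. Strict Cauchy–Schwarz gives

$$\mathbb Eh(Q_r)+\mathbb Eh(Q_c)=\tfrac2\pi\big(\sqrt{ab}+\sqrt{a'b'}\big)<\tfrac2\pi\sqrt{(a+a')(b+b')}=\mathbb Eh(Q).$$

The residual $R(q)=\sqrt{h(q)}\,q/\|q\|$, with $R(0)=0$, defines a learner. Independence and oddness eliminate the cross term in $\mathcal E_{\rm sep}$, so $\mathcal E_{\rm sep}<\mathcal E_{\rm dir}$.

Now replace $h$ by $D\|q\|^2-h(q)$, with $D$ large enough to make it nonnegative. Since $\mathbb E\|Q\|^2=\mathbb E\|Q_r\|^2+\mathbb E\|Q_c\|^2$, the inequality reverses. ∎

### B.4 Proof of (11)

The nearest matrix of rank at most $r_0$ is almost surely unique and commutes with orthogonal changes of rows and columns. The unique regression map $\Lambda$ therefore commutes with them too. Row and column sign changes force $\Lambda$ to be diagonal, and permutations force it to be scalar.

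A nearest point of a class is also nearest on its own line, so $\langle R(Q),L(Q)\rangle=0$. Since $\mathbb E\|Q\|^2=1$, the scalar is $\mathbb E\langle R(Q),Q\rangle=\mathbb E\|R(Q)\|^2=\epsilon$. Hence $B=\epsilon^2$ and $N=\epsilon-\epsilon^2$. ∎

## C Proof of Theorem 2

With a nearest-point learner, (3) outputs a sum of $m$ members of $\mathcal F$. Thus $\kappa_m^{\rm joint}\le\kappa_m$. We prove the reverse inequality.

**A dual certificate.** As $\nu$ varies, the functions $k\mapsto\mathbb E_\nu\Psi_k$ form a convex subset of $C(\mathcal K)$. By Lemma 1, this set is disjoint from the open convex set $U=\{f:\max f<\kappa_m\}$. Hahn–Banach separation gives a nonzero finite signed measure $w$ on $\mathcal K$ with $\int f\,dw\le\int\mathbb E_\nu\Psi_k\,dw$ for all $f\in U$ and all $\nu$.

Subtracting a nonnegative function preserves membership in $U$, so $w\ge0$. Normalize $w$ to mass one and take constant functions increasing to $\kappa_m$. Every split then satisfies $\sum_kw_k\Psi_k\ge\kappa_m$. By scaling and isometry, any $m$ vectors in any Euclidean space satisfy

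$$\sum_{k\in\mathcal K}w_k\Psi_k(y_1,\dots,y_m)\ge\kappa_m\Big\|\sum_iy_i\Big\|^2. \tag{16}$$

**The class.** Choose unit vectors $v_1,\dots,v_n\in\mathbb R^d$ on distinct lines so that $\{\pm v_j\}$ is a $(1/d)$-net of the sphere. Choose unit vectors $\phi_j\in\mathbb R^n$ with

$$\langle\phi_i,\phi_j\rangle=w_\infty\mathbf 1\{i=j\}+\sum_{k=3,5,\dots}w_k\langle v_i,v_j\rangle^k .$$

They exist because this matrix is positive semidefinite with unit diagonal. They satisfy $|\langle\phi_i,\phi_j\rangle|\le|\langle v_i,v_j\rangle|^3$.

Fix $\eta>0$ and put $\epsilon=\eta^2/(1+\eta^2)$. In $\mathcal H=\mathbb R^d\oplus\mathbb R^n$, take

$$\mathcal F=\bigcup_j\mathbb R\,(v_j,\eta\phi_j),\qquad Q=(G,0),\quad G\sim\mathcal N(0,I/d).$$

**Error of $m$ models.** A sum of $m$ members has the form $(y,\eta z)$, with $y=\sum_ia_iv_{j_i}$ and $z=\sum_ia_i\phi_{j_i}$. Since all exponents are odd,

$$\|z\|^2=\sum_{k\in\mathcal K}w_k\Psi_k(a_1v_{j_1},\dots,a_mv_{j_m})\ge\kappa_m\|y\|^2$$

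by (16). The squared distance from this sum to $Q$ is therefore at least

$$\min_y\big\{\|G-y\|^2+\eta^2\kappa_m\|y\|^2\big\}=\frac{\eta^2\kappa_m}{1+\eta^2\kappa_m}\|G\|^2\ge\epsilon\kappa_m\|G\|^2, \tag{17}$$

where we used $\kappa_m\le1$.

**Error of one model.** A nearest point uses an index $j$ maximizing $|\langle G,v_j\rangle|$. Put $\bar G=\langle G,v_j\rangle v_j$ and $h(G)=\langle G,v_j\rangle\phi_j$. Then $\|G-\bar G\|\le\|G\|/d$, and

$$R(Q)=\Big(\epsilon G+(1-\epsilon)(G-\bar G),\ -\sqrt{\epsilon(1-\epsilon)}\,h(G)\Big).$$

As $d\to\infty$, we have $\mathbb E\|h(G)\|^2\to1$, so $B+N\to\epsilon$. For an $s$-correlated copy $G'$ with $0<s<1$,

$$\mathbb E\langle h(G),h(G')\rangle\le\mathbb E\Big[\|G\|\|G'\|\big(|\cos\angle(G,G')|+2/d\big)^3\Big]\longrightarrow s^3 .$$

Apply (13) and then let $s\to0$. This gives $W_1(h)\to0$. Therefore $B\to\epsilon^2$ and $N\to\epsilon(1-\epsilon)$.

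Combining these limits with (5) and (17) gives $\kappa_m^{\rm joint}\ge(\kappa_m-\epsilon)/(1-\epsilon)$. Let $\epsilon\to0$. The limiting ratio $B/N=\epsilon/(1-\epsilon)$ also tends to zero. ∎

## D The Optimal Factor

### D.1 Planar splits and two critics

Write a planar split as $x_j=a_j(\cos\theta_j,\sin\theta_j)$ with $a_j\ge0$. The identity $\cos^3t=\frac34\cos t+\frac14\cos3t$ gives

$$\Psi_3=\frac34+\frac14\Big|\sum_ja_je^{3\mathrm i\theta_j}\Big|^2\ge\frac34 .$$

Lemma 1 now proves Proposition 2(a) and $\kappa_2\ge3/4$. The split $x_\pm=(\frac12,\pm\frac1{2\sqrt3})$ has $\Psi_k=\frac23(1+2^{-k})\le\frac34$ for all $k\ge3$. Thus $\kappa_2=3/4$. ∎

### D.2 The lower bound in Theorem 3

Since $\Phi_k(ty)=t\Phi_k(y)$, merging collinear vectors leaves every $\Psi_k$ unchanged. Merge them and delete zeros. For the remaining vectors, write

$$a_i=\|x_i\|,\qquad \alpha_i=\langle x_i,e_1\rangle/a_i,\qquad M=\sum_ia_i,\qquad p_k=\sum_ia_i\alpha_i^k .$$

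Pairing the tensor in (14) with $e_1^{\otimes k}$, and separately letting $k\to\infty$, gives

$$p_1=1,\qquad \Psi_k\ge p_k^2,\qquad \Psi_\infty=\sum_ia_i^2\ge M^2/m. \tag{18}$$

For large $m$, set $\delta=1/\log m$, $\beta=1-\delta$, and $\tau=(2/\pi)\log(m\delta^3)>0$. Consider

$$f(z)=\sin(\tau\operatorname{artanh}z)=\sum_{k\text{ odd}}f_kz^k,\qquad |z|<1 .$$

We have $f_1=\tau$ and $|f|\le1$ on $(-1,1)$. On the disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, so $|f|\le e^{\pi\tau/4}$. Parseval's identity gives $\sum_kf_k^2\le e^{\pi\tau/2}=m\delta^3$. By (18) and Cauchy–Schwarz, with sums over odd $k$,

$$\tau\beta=\sum_ia_if(\beta\alpha_i)-\sum_{k\ge3}f_k\beta^kp_k\le\sqrt{m\Psi_\infty}+\sqrt{m\delta^3}\Big(\sum_{k\ge3}\beta^{2k}\Psi_k\Big)^{1/2}.$$

Average over a design. Jensen's inequality, Lemma 1, and $\sum_k\beta^{2k}\le1/\delta$ give $\tau(1-\delta)\le(1+\delta)\sqrt{m\kappa(\nu)}$. Hence

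$$\sqrt{m\kappa(\nu)}\ge\tau(1-2\delta)\ge\tfrac2\pi(\log m-3\log\log m-2).\qquad∎$$

### D.3 The upper bound in Theorem 3

**Lemma 2.** *For every $\tau>0$ and odd $k\ge1$, the variable (10) satisfies*

$$\big|\tau\,\mathbb EA^k-\mathbf 1\{k=1\}\big|\le\frac{4}{\pi\sinh(\pi\tau/4)} .$$

*Proof.* Put $b=\pi/4$ and $F(z)=\tanh^kz$. This function is holomorphic near the strip $|\operatorname{Im}z|\le b$. It is bounded there by one, because

$$|\tanh(u+\mathrm iv)|^2=\frac{\sinh^2u+\sin^2v}{\sinh^2u+\cos^2v}.$$

Integrate $F(z)/(z^2\cos\tau z)$ around the rectangle with sides $\operatorname{Im}z=\pm b$ and $\operatorname{Re}z=\pm\pi n/\tau$, where $n$ is a positive integer. On the vertical sides $|\cos\tau z|\ge1$, so their contribution vanishes as $n\to\infty$.

The residue at zero is $F'(0)=\mathbf 1\{k=1\}$. For $j\ge0$, put $t_j=(2j+1)\pi/(2\tau)$. The residues at $t_j$ and $-t_j$ both equal $-(-1)^jF(t_j)/(\tau t_j^2)$. Together, the nonzero poles contribute $-\tau\mathbb EA^k$.

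On the horizontal sides $|\cos\tau z|\ge\sinh\tau b$. The sum of all residues therefore has modulus at most

$$\frac{2}{2\pi\sinh\tau b}\int_{\mathbb R}\frac{du}{u^2+b^2}=\frac1{b\sinh\tau b}.\qquad∎$$

**Lemma 3 (Dependent rounding).** *Let $\alpha\in[-1,1]^m$ have sum $S\in m+2\mathbb Z$. There is a random $\zeta\in\{\pm1\}^m$ with $\sum_i\zeta_i=S$ always, $\mathbb E\zeta=\alpha$, and $\mathbb E\zeta_i\zeta_j\le\alpha_i\alpha_j$ for $i\ne j$.*

*Proof.* Start at $\alpha$. While two coordinates lie in $(-1,1)$, add $t$ to one and $-t$ to the other. Choose $t$ with mean zero from the two endpoints of the interval of moves that stay in the cube.

Each step sends another coordinate to $\pm1$ and preserves the sum and the conditional means. It lowers the conditional mean of the product of the two chosen coordinates by $\mathbb Et^2$. It preserves the conditional mean of every other product of two distinct coordinates. Parity prevents exactly one coordinate from remaining in $(-1,1)$. ∎

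Take $\tau$ and $\alpha$ from Algorithm 1, and put $S_k=\sum_i\alpha_i^k$, so that $S_1=S$. For odd $k$, the $k$th power of the quantile function of $A$ is monotone with values in $[-1,1]$. Comparing its midpoint sum with its integral gives

$$\Big|\sum_{i<m}\alpha_i^k-(m-1)\mathbb EA^k\Big|\le2,\qquad\text{hence}\qquad |S_k-m\,\mathbb EA^k|\le4 .$$

By Lemma 2, uniformly in odd $k$,

$$\Big|\frac{\tau S_k}m-\mathbf 1\{k=1\}\Big|\le\Delta:=\frac{4}{\pi\sinh(\pi\tau/4)}+\frac{4\tau}m=O(m^{-1/2}).$$

In particular, $S>0$ for large $m$.

Let $\Gamma_{ij}=\mathbb E\zeta_i\zeta_j$ for the signs of Lemma 3. The random variables $\zeta_i/S$, viewed as vectors in $L_2$, sum to the unit vector $1$. They therefore define an $m$-split with Gram matrix $\Gamma/S^2$. Odd powers are increasing, so for odd $k\ge3$,

$$\Psi_k=\frac1{S^2}\sum_{i,j}\Gamma_{ij}^k\le\frac{m+S_k^2}{S^2}\le\frac{\tau^2/m+\Delta^2}{(1-\Delta)^2}=\frac{\tau^2+O(1)}m. \tag{19}$$

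Lemma 1 and $\tau=(2/\pi)\log m$ complete the proof of Theorem 3. ∎

### D.4 Proof of Proposition 2(b)

Merging preserves the condition $\langle x_i,e_1\rangle\ge0$. In the notation of (18), Jensen's inequality then gives $p_3\ge M^{-2}$. By the weighted arithmetic–geometric mean inequality,

$$\tfrac13\Psi_3+\tfrac23\Psi_\infty\ge(M^{-4})^{1/3}(M^2/m)^{2/3}=m^{-2/3}.$$

Averaging over the design and applying Lemma 1 proves the lower bound.

For the upper bound, let $m\ge8$, $n=\lfloor m/2\rfloor$, and $a=m^{-1/6}$. Use the $2n$ vectors

$$x_i^\pm=\frac{a\,e_1\pm\sqrt{1-a^2}\,e_{i+1}}{2na},\qquad i=1,\dots,n,$$

and one zero vector if $m$ is odd. Equation (14) gives

$$\Psi_k=\frac{n-1}n\,a^{2k-2}+\frac{1-(1-2a^2)^k}{2na^2}.$$

For $k=3$ this is at most $m^{-2/3}+3/n$. For $k\ge5$ it is at most $m^{-4/3}+m^{1/3}/(2n)$. Both bounds are $m^{-2/3}+O(1/m)$. ∎

### D.5 Proof of Theorem 4

The pieces sum to $Q$ because $\sum_i\zeta_i(l)=S$ for every $l$. The vectors $(\zeta_i(l)\xi_l)_l$ and $(\zeta_j(l)\xi_l)_l$ are uniform sign vectors, with independent coordinate pairs of correlation $\Gamma_{ij}$. Apply the Walsh form of (12) to the odd function $h(\xi)=R(\sum_l\xi_lb_l)$. Together with (1), it gives

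$$\mathbb E\|Q-\widehat Q\|^2=\sum_{k\text{ odd}}W_k(h)\,\frac1{S^2}\sum_{i,j}\Gamma_{ij}^k .$$

The term $k=1$ equals $B^\pm$. The other weights sum to $N^\pm$, and (19) bounds their coefficients.

For the lower bound, use the class of Appendix C with $G=\xi/\sqrt d$. Inequality (17) holds for each target. The limits for the linear and nonlinear errors use only (13), the convergence of norms to one, and $\langle G,G'\rangle\to s$. All three hold for sign vectors. Hence every valid factor is at least $(\kappa_m-\epsilon)/(1-\epsilon)$, and letting $\epsilon\to0$ completes the proof. ∎
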